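\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\blacksquare$\bigskip}

\newcommand{\items}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Exact EFX and the Complexity of the\\ Residual Maximin Share}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of the residual maximin share (RMMS), and of partial EFX allocations that come with share guarantees. For additive valuations, an arbitrary number $n$ of agents and every fixed $\epsilon>0$, we find in polynomial time a partial allocation that is {\em exactly} EFX and $(1-\epsilon)$-RMMS. A second polynomial time algorithm, which involves no $\epsilon$, finds a partial EFX allocation that gives every additive agent $\frac{2n}{3n-1}$ of her anyprice share, and hence $\frac23$ of her maximin share. Earlier polynomial time algorithms with such share guarantees relaxed EFX.

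The loss of $\epsilon$ is unavoidable unless P=NP. Even for additive valuations written in unary, finding an RMMS-allocation is NP-hard, and deciding whether the RMMS reaches a given value is $\Pi_2^p$-complete. For XOS valuations, our first algorithm works with polynomially many queries, in a model that includes partition queries.
\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible goods is to be divided among agents $1,\ldots,n$, where agent $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. A {\em partial allocation} gives the agents disjoint bundles $A_1,\ldots,A_n$. It is {\em full} if no item is left over. It is {\em envy free up to any item} (EFX)~\cite{CKMPSW19} if no agent strictly prefers a proper subset of another agent's bundle to her own bundle.

The empty allocation is EFX, so a partial EFX allocation is of interest only if it also gives the agents enough value. One way of making this precise is to require that every agent gets a certain share, such as a fraction of her maximin share (MMS)~\cite{Budish11}. For additive valuations, Akrami and Rathi~\cite{AR25} proved that some partial EFX allocation is $\frac23$-MMS. Feige~\cite{Feige25} identified the largest share to which their proof applies.

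\begin{definition}[\cite{Feige25}]
A threshold $t\ge 0$ is {\em residual self-feasible} for a valuation $v$ if the following holds for all $0\le k<n$. Whenever $k$ disjoint bundles, each of value less than $t$, are deleted from $\items$, what is left can be partitioned into $n-k$ bundles, each of value at least $t$. The {\em residual maximin share} $RMMS(\items,v,n)$ is the largest such threshold.
\end{definition}

For all monotone valuations, some partial allocation is both RMMS and EFX~\cite{Feige25}. That paper ends with four computational questions. The first two ask whether the RMMS value, and a partition into $n$ bundles of at least that value, can be computed in pseudo polynomial time. The third asks for the complexity of finding an RMMS-allocation. The fourth asks the same for partial allocations that are also EFX, and whether some query model allows them to be found in polynomial time.

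The fourth question involves a difficulty that has nothing to do with computing shares. The known algorithms maintain EFX as in~\cite{CKMS21}: an agent who prefers part of a proposed bundle to her current bundle switches to that part. A switch may raise her value by an exponentially small amount, and the items that she releases lead to new proposals and new switches. Polynomial bounds on the number of switches were obtained by relaxing EFX, either to $(1-\delta)$-EFX~\cite{AR25} or to EFL~\cite{AAM26}. (Definitions appear in Section~\ref{sec:preliminary}.) For general additive instances, we know of no earlier polynomial time algorithm that combines exact EFX with any constant fraction of the MMS.

Our main result is that EFX need not be relaxed. Throughout the paper, the number of agents is part of the input.

\begin{theorem}
\label{thm:main}
For every fixed $\epsilon>0$ there is a polynomial time algorithm that, given an instance with additive valuations, finds a partial allocation that is EFX and $(1-\epsilon)$-RMMS.
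\end{theorem}

The degree of the polynomial depends on $\epsilon$. If the benchmark is the MMS, or the anyprice share (APS), which is at least as large, then no $\epsilon$ is needed.

\begin{theorem}
\label{thm:APS}
There is a polynomial time algorithm that, given an instance with additive valuations, finds a partial allocation that is EFX and $\frac{2n}{3n-1}$-APS. In particular, this allocation is $\frac23$-MMS.
\end{theorem}

Thus the existence theorem of~\cite{AR25} can be made efficient with no loss in either of its guarantees. The two theorems can also be combined.

\begin{corollary}
\label{cor:both}
For additive valuations and every fixed $\epsilon>0$, one can find in polynomial time a partial EFX allocation and a full EFL allocation, each of which is both $(1-\epsilon)$-RMMS and $\frac{2n}{3n-1}$-APS.
\end{corollary}

The next theorem gives negative answers to the first two questions of~\cite{Feige25}, unless P=NP. It also shows that in Theorem~\ref{thm:main} one can neither take $\epsilon=0$ nor ask for running time polynomial in $1/\epsilon$.

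\begin{theorem}
\label{thm:hard}
The following hold for additive valuations, even if all values are integers written in unary.
\begin{enumerate}
\item Deciding whether $RMMS(\items,v,n)\ge t$ is $\Pi_2^p$-complete.
\item Finding $n$ disjoint bundles, each of value at least $RMMS(\items,v,n)$, is NP-hard. Hence so is finding an RMMS-allocation, partial or full.
\item Unless P=NP, no algorithm finds $(1-\epsilon)$-RMMS allocations in time polynomial in the input size and $1/\epsilon$.
\end{enumerate}
\end{theorem}

Deciding whether the MMS is at least $t$ is in NP. So the RMMS is harder to evaluate than the MMS, unless the polynomial hierarchy collapses. Nevertheless, it can be approximated arbitrarily well.

\begin{proposition}
\label{pro:value}
For every fixed $\epsilon>0$, given an additive valuation $v$, one can compute in polynomial time a number $r$ with
$(1-\epsilon)RMMS(\items,v,n)\le r\le RMMS(\items,v,n)$.
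\end{proposition}

Beyond additive valuations we use three kinds of queries, each addressed to a single agent. A {\em share query} returns her RMMS. A {\em partition query} specifies a set $S$, an integer $k$ and a value $t$, and returns a partition of $S$ into $k$ bundles of value at least $t$, if there is one. A {\em cardinality query} specifies $S$ and $\ell\le |S|$, and returns a most valuable $\ell$-item subset of $S$ together with its value. (Taking $\ell=|S|$ gives a value query.)

\begin{theorem}
\label{thm:queries}
Fix an integer $c\ge1$. For XOS valuations, a partial allocation that is EFX and $\frac{c}{c+1}$-RMMS can be found in polynomial time, using $O(n^4m^2+n^3m^{c+1})$ share, partition and cardinality queries. For $c=1$ the same holds for subadditive valuations.
\end{theorem}

The number of queries does not depend on the magnitudes of the values. Theorem~\ref{thm:queries} is only a partial answer to the question about query models, which remains open for the exact RMMS and general monotone valuations.

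Our allocation algorithms are based on one idea, which we call {\em locking}. When an agent switches to part of a proposed bundle, we set the whole bundle aside for her, although she receives only that part. If she later switches again, the bundle comes back intact and can be proposed again. As long as the same bundles keep circulating, only $nm$ switches are possible. The drawback is that the locked items are unavailable to the agent who makes the proposals. We show that she can afford to lock every bundle that she proposes, except for bundles with a bounded number of items. Those bundles can cause only polynomially many switches, simply because there are few of them.

The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:preliminary}

We write $S-e$ for $S\setminus\{e\}$, $v(e)$ for $v(\{e\})$, and $x^+$ for $\max\{x,0\}$.

A valuation is {\em additive} if $v(S)=\sum_{e\in S}v(e)$ for all $S$. It is {\em XOS} if it is the pointwise maximum of additive valuations, and {\em subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Additive valuations are given by nonnegative integer item values, written in binary unless stated otherwise.

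A partial allocation is {\em EFL}~\cite{BBKN18} if for all $i,j$ with $|A_j|\ge2$, some $e\in A_j$ satisfies both $v_i(e)\le v_i(A_i)$ and $v_i(A_j-e)\le v_i(A_i)$. EFX implies EFL, which in turn implies envy freeness up to one item.

The MMS of an agent is the largest $t$ such that $\items$ can be partitioned into $n$ bundles of value at least $t$. Her APS~\cite{BEF21} is the largest $t$ such that, for all nonnegative item prices that sum to~1, some bundle of price at most $\frac1n$ has value at least $t$. One has $RMMS\le MMS\le APS$. A partial allocation is $\rho$-RMMS if every agent gets at least $\rho$ times her RMMS, and similarly for the other shares.

Each of these shares equals the value of some bundle, and so is an integer if the valuation is integral. Note also that every threshold between $0$ and the RMMS is residual self-feasible. Indeed, lowering the threshold permits fewer deletions and asks less of the remaining items.

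We use three known results.

\begin{lemma}[\cite{Feige25}]
\label{lem:complete}
For monotone valuations, a partial EFL allocation can be turned into a full EFL allocation in which no agent has lower value, in polynomial time using value queries.
\end{lemma}

\begin{lemma}[\cite{Woeginger97}]
\label{lem:cover}
Fix $\rho<1$. Given an additive valuation, a set $S$ and an integer $k$, one can find in polynomial time a partition of $S$ into $k$ bundles whose minimum value is at least $\rho$ times the best possible.
\end{lemma}

An instance of {\em $\forall\exists$ three-dimensional matching} consists of three disjoint sets $V_1,V_2,V_3$ of equal size, and disjoint sets of triples $E_1,E_2\subseteq V_1\times V_2\times V_3$. It is a yes-instance if for every $S_1\subseteq E_1$ there is $S_2\subseteq E_2$ such that $S_1\cup S_2$ is a {\em perfect matching}, meaning that it covers every vertex exactly once.

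\begin{lemma}[\cite{McLoughlin84,GJ79}]
\label{lem:3DM}
$\forall\exists$ three-dimensional matching is $\Pi_2^p$-complete. Its special case $E_1=\emptyset$ is NP-complete.
\end{lemma}

\subsection{Additional related work}

The closest algorithmic work is that of Akrami, Ashuri and Mehlhorn~\cite{AAM26}, for additive valuations. They find a full allocation that is EFL, $\frac{2n}{3n-1}$-APS and $(1-\epsilon)$-MXS, where the MXS is a share that is never larger than the RMMS. Corollary~\ref{cor:both} replaces the MXS by the RMMS, and provides EFX for the partial allocation. Their running time is polynomial also in $1/\epsilon$, which Theorem~\ref{thm:hard} rules out for the RMMS. They also find allocations that are EFL and exactly RMMS in pseudo polynomial time for fixed $n$. Theorem~\ref{thm:hard} shows that this does not extend to general $n$, unless P=NP. Weak NP-hardness of the RMMS was proved in~\cite{Feige25}; see also the merged paper~\cite{AFMMR26}.

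The algorithm of~\cite{AR25} runs in pseudo polynomial time for $(\frac23-\epsilon)$-MMS and exact EFX. The algorithm of~\cite{CKMS21} finds a partial EFX allocation in which nobody envies the set of unallocated items, and is pseudo polynomial as well. Caragiannis, Gravin and Huang~\cite{CGH19} obtain exact EFX efficiently by discarding items from the bundles of a given allocation, with a guarantee on Nash welfare rather than on shares. Our algorithm also benefits from working within fixed bundles, but it has to replace these bundles many times.

For additive valuations the RMMS is at least $\frac{2n}{3n-1}$-MMS~\cite{KPW18,Feige25}, and this ratio is tight for odd $n$~\cite{Qin26}. For submodular valuations the RMMS can be much smaller than the MMS~\cite{Feige25}. For that class, Feige and Fine~\cite{FF26} prove that EFL is compatible with a constant fraction of the MMS.

\section{Proofs}
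\label{sec:proofs}

\subsection{The locking algorithm}

Fix an integer $c\ge1$. A bundle is {\em long} if it has more than $c$ items, and {\em short} otherwise. A {\em collection} is a list of at most $n$ pairwise disjoint bundles, some of which may be empty. The following definition says what we need from an agent who proposes bundles.

\begin{definition}
\label{def:rule}
A {\em $c$-rule} for a monotone valuation $v$ and a threshold $t>0$ consists of a class of {\em admissible} collections and a {\em division procedure}, with the following properties.
\begin{description}
\item[(R1)] The empty collection is admissible. An admissible collection stays admissible if a bundle is deleted. If it has fewer than $n$ bundles, it also stays admissible if a bundle of value less than $t$, disjoint from the others, is added.
\item[(R2)] Given an admissible collection $\C$ of $n-k$ bundles, where $k\ge1$, the procedure returns $k$ bundles of value at least $t$, disjoint from each other and from those of $\C$. Adding all the long ones among them to $\C$ gives an admissible collection.
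\end{description}
\end{definition}

\begin{lemma}
\label{lem:lock}
Suppose that every agent $i$ has a monotone valuation and a threshold $t_i\ge0$, and that every agent with $t_i>0$ has a $c$-rule for $v_i$ and $t_i$. Let $D=n^2+2nm^{c-1}$. Then a partial EFX allocation with $v_i(A_i)\ge t_i$ for all $i$ can be found using at most $D$ calls to division procedures, $O(Dn^2m^2)$ cardinality queries, and additional time polynomial in $n$, $m$ and $D$.
\end{lemma}

\begin{proof}
The switching and matching steps below follow~\cite{AR25,Feige25}, and we use the terminology of~\cite{Feige25}. What is new is the use of cells and the resulting bound on the number of rounds.

Agent $i$ {\em desires} a bundle $S$ if $v_i(S)\ge t_i$. An agent is either {\em wealthy}, holding a bundle that she desires, or {\em poor}, holding nothing. Initially, agents with $t_i=0$ are wealthy and hold the empty bundle, and all others are poor. A bundle is {\em wanted} if some poor agent desires it, or some wealthy agent strictly prefers it to her own bundle.

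\paragraph{The algorithm.} As long as there are poor agents, we run another {\em phase}. Let $k$ be the number of poor agents, and choose one of them as the {\em divider} for the entire phase. Every wealthy agent $j$ has a {\em cell} $C_j\supseteq A_j$, which is either {\em plain} or {\em locked}. At the beginning of the phase we reset all cells to $C_j=A_j$ and declare them plain.

To {\em divide} means to apply the divider's procedure to the collection of $n-k$ cells. The $k$ bundles returned become the {\em offers}, replacing all earlier offers. The phase starts by dividing, and then proceeds in rounds. A round is as follows.

\begin{enumerate}
\item For each offer $S$, let $\ell(S)\ge1$ be the smallest size of a subset of $S$ that some poor agent desires. It exists because the divider desires $S$.

\item Suppose that for some offer $S$ and some $\ell<\ell(S)$, a wealthy agent strictly prefers an $\ell$-item subset of $S$ to her bundle. Choose such an $S$, the smallest such $\ell$ for this $S$, and a corresponding agent $j$. Agent $j$ {\em switches}: $A_j$ becomes her most valuable $\ell$-item subset of $S$. The round then ends in one of three ways.
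\begin{enumerate}
\item If $S$ is short, the new bundle $A_j$ becomes her cell, and this cell is plain. Divide.
\item If $S$ is long and her old cell was plain, $S$ becomes her cell, and this cell is locked. Divide.
\item If $S$ is long and her old cell was locked, $S$ becomes her locked cell, and her old cell replaces $S$ as an offer. Do not divide.
\end{enumerate}

\item If no switch is possible, choose in every offer $S$ a {\em candidate}, namely a subset of size $\ell(S)$ that some poor agent desires. Find a nonempty matching of poor agents to candidates that they desire, such that no unmatched poor agent desires a matched candidate. The matched agents receive their candidates and become wealthy. The phase ends.
\end{enumerate}

The matching in step~3 is an envy free matching~\cite{AS22}, and can be found as follows. Take a maximum matching between the $k$ poor agents and the $k$ candidates. If it is perfect, use it. Otherwise, consider the agents reachable by alternating paths from an unmatched candidate. There is at least one such agent, and by maximality all of them are matched. Every poor agent who desires one of their candidates is also reachable. So we may restrict the matching to these agents.

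\paragraph{Correctness.} The cells and offers are always pairwise disjoint, and hence so are the allocated bundles. A locked cell is a former offer of the same phase, so it is long and the divider desires it. We maintain three invariants.
\begin{description}
\item[(I1)] No proper subset of an allocated bundle is wanted.
\item[(I2)] No poor agent desires an allocated bundle.
\item[(I3)] At the start of a round, the cells together with the long offers form an admissible collection for the divider.
\end{description}

The value of a wealthy agent never decreases. When a poor agent becomes wealthy, every bundle that she strictly prefers to her own is one that she desired before. Hence a bundle that is not wanted never becomes wanted later, and it suffices to check (I1) when a bundle is allocated. In step~2 it holds because $\ell<\ell(S)$ and $\ell$ is minimal. In step~3 it holds by the definition of $\ell(S)$, and because no switch is possible.

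Invariant (I2) is preserved in step~2 because $\ell<\ell(S)$, and in step~3 by the choice of the matching.

For (I3), we check that the cells form an admissible collection whenever we divide. Then (R2) shows that the division succeeds and establishes (I3). At the beginning of a phase, the cells are admissible by (I2) and (R1). In step~2(a), they are obtained from the collection in (I3) by deleting bundles and then adding one that the divider does not desire. In step~2(b), they are obtained from it by deletions alone. Finally, step~2(c) does not change the collection in (I3).

When all agents are wealthy, every agent has value at least $t_i$, and (I1) implies EFX.

\paragraph{Running time.} Every phase makes at least one agent wealthy, so there are at most $n$ phases. We count the three kinds of switches.

A switch of kind~(a) gives an agent a nonempty bundle of at most $c-1$ items. There are at most $m^{c-1}$ such bundles. As her value strictly increases, she never receives the same bundle twice. So the number $a$ of such switches in the whole run is at most $nm^{c-1}$.

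A switch of kind~(b) reduces the number of plain cells by one. A phase begins with at most $n-1$ plain cells, and only a switch of kind~(a) can add one. So there are at most $n(n-1)+a$ switches of kind~(b). The total number of divisions is therefore at most
\[
n+a+\big(n(n-1)+a\big)\le D.
\]

Between one division and the next (or the end of the run), the cells and offers together form a fixed collection of disjoint bundles. The value that an agent has after a switch is determined by the offer $S$ and the size $\ell$, where $1\le\ell\le|S|$. By disjointness there are at most $m$ such pairs $(S,\ell)$. Thus each agent makes at most $m$ switches of kind~(c) in this period.

It follows that there are at most $D(nm+1)$ rounds. A round needs one cardinality query for each agent and each pair $(S,\ell)$, which is at most $nm$ queries.
\end{proof}

For additive valuations, cardinality queries are answered by sorting. In that case Lemma~\ref{lem:lock} gives a polynomial time algorithm for fixed $c$, provided that the thresholds and the divisions can be computed in polynomial time.

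\subsection{Approximating the RMMS: proof of Proposition~\ref{pro:value}}

We use the standard rounding for scheduling problems~\cite{HS87,Woeginger97}, on both sides of the definition of the RMMS.

\medskip
\begin{proof}
Choose $\delta\le\min\{\frac{\epsilon}{3},\frac14\}$ with $1/\delta$ an integer. For $t>0$, put $\alpha=(1-3\delta)t$ and $\beta=(1-\delta)t$. We describe a test such that every $t\le RMMS$ passes, and if $t$ passes then $\alpha\le RMMS$.

Call an item {\em small} if $v(e)\le\delta t$, and {\em large} otherwise. Let $\sigma$ be the total value of the small items. For a large item, let $w(e)$ be $\min\{v(e),t\}$ rounded down to a multiple of $\delta^2t$, and extend $w$ additively. Then $w(e)\le v(e)$, and $v(e)\le(1+\delta)w(e)$ unless $w(e)=t$.

We say that $t$ {\em passes} if the following holds for every $0\le k<n$ and every set $U$ of large items that can be split into $k$ bundles of $w$-value at most $\alpha$. The large items outside $U$ can be split into bundles $W_1,\ldots,W_{n-k}$ with
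\begin{equation}
\label{eq:test}
\sum_j\big(\beta-w(W_j)\big)^+\le\big(\sigma-k\alpha+w(U)\big)^+ .
\end{equation}
Empty bundles are allowed in both splittings.

Only the multiset of rounded values of a set matters, and there are at most $(m+1)^{1/\delta^2}$ such multisets. For each multiset and each number of bundles, we compute whether it can be split into bundles of $w$-value at most $\alpha$, and the minimum of the left hand side of~(\ref{eq:test}). Both are computed by dynamic programming, trying all contents for the last bundle. So the test takes polynomial time.

Suppose that $t\le RMMS$, and let $U$ be split into $U_1,\ldots,U_k$ as above. For each $j$ in turn, add small items to $U_j$ until their value reaches $\alpha-w(U_j)$ or none are left. Each resulting bundle has value at most $\alpha+\delta w(U_j)+\delta t<t$. The unused small items have total value at most the right hand side of~(\ref{eq:test}). By residual self-feasibility, the remaining items can be partitioned into $n-k$ parts of value at least $t$. If part $j$ consists of large items $W_j$ and small items of value $\sigma_j$, then $w(W_j)+\sigma_j\ge t/(1+\delta)\ge\beta$. Summing $(\beta-w(W_j))^+\le\sigma_j$ gives~(\ref{eq:test}). Hence $t$ passes.

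Conversely, suppose that $t$ passes. Delete $k<n$ bundles of value less than $\alpha$, and let $U$ be the set of their large items. The deleted small items have value at most $k\alpha-w(U)$. So the remaining small items have value at least the right hand side of~(\ref{eq:test}). Take bundles $W_j$ that satisfy~(\ref{eq:test}). To each $W_j$ in turn, add small items until their value reaches $\beta-w(W_j)-\delta t$. This uses value at most $(\beta-w(W_j))^+$, so the small items suffice. Every bundle now has value at least $\beta-\delta t\ge\alpha$. Hence $\alpha$ is residual self-feasible.

Finally, by binary search find an integer $0\le t\le v(\items)$ such that $t$ passes or equals $0$, and $t+1$ fails or exceeds $v(\items)$. As the RMMS is an integer, $(1-3\delta)t\le RMMS\le t$. Output $r=(1-3\delta)t$.
\end{proof}

\subsection{RMMS and EFX: proofs of Theorems~\ref{thm:main} and~\ref{thm:queries}}

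\begin{lemma}
\label{lem:RMMSrule}
Let $v$ be XOS and $c\ge1$, or let $v$ be subadditive and $c=1$. Let $0<r\le RMMS(\items,v,n)$ and $t=\frac{c}{c+1}r$. Then there is a $c$-rule for $v$ and $t$ whose division procedure uses one partition query and at most $m$ value queries. If $v$ is additive and $c$ is fixed, the procedure runs in polynomial time.
\end{lemma}

\begin{proof}
Call a collection admissible if all its bundles have value less than $r$. Property (R1) is clear.

Consider an admissible collection of $n-k$ bundles. Since $r$ is residual self-feasible, the remaining items have a partition into $k$ bundles of value at least $r$. We can therefore find a partition into $k$ bundles of value at least $t$ by a partition query. In the additive case we instead use Lemma~\ref{lem:cover} with $\rho=\frac{c}{c+1}$. Go over the items once, discarding an item whenever its bundle retains value at least $t$ without it. By monotonicity, each resulting bundle $S$ has value at least $t$, and all its proper subsets have value less than $t$. Return these bundles.

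For (R2) we need $v(S)<r$ whenever $S$ is long. If $v$ is XOS, take an additive $f\le v$ with $f(S)=v(S)$, and let $e\in S$ minimize $f(e)$. As $|S|\ge c+1$,
\[
t>v(S-e)\ge f(S-e)\ge\frac{c}{c+1}\,v(S),
\]
so $v(S)<r$. If $v$ is subadditive and $c=1$, then $|S|\ge2$, and for any $e\in S$ we have $v(S)\le v(S-e)+v(e)<2t=r$.
\end{proof}

To prove Theorem~\ref{thm:queries}, obtain $r_i=RMMS(\items,v_i,n)$ by a share query. Apply Lemma~\ref{lem:lock} with $t_i=\frac{c}{c+1}r_i$ and the rules of Lemma~\ref{lem:RMMSrule}. The number of queries is $O(Dn^2m^2)=O(n^4m^2+n^3m^{c+1})$.

To prove Theorem~\ref{thm:main}, let $c=\lceil2/\epsilon\rceil$, and compute $r_i$ by Proposition~\ref{pro:value} with accuracy $\epsilon/2$. Apply the same two lemmas. All steps take polynomial time, and
$t_i=\frac{c}{c+1}r_i\ge(1-\epsilon)RMMS(\items,v_i,n)$.

\subsection{APS and EFX: proofs of Theorem~\ref{thm:APS} and Corollary~\ref{cor:both}}

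We construct a $2$-rule. Its division procedure combines pairs with bag filling, as in~\cite{GMT19}. The main point is the choice of admissible collections, which is now a condition on the collection as a whole.

\begin{lemma}
\label{lem:APSrule}
Given an additive valuation $v$, one can compute in polynomial time a threshold $t\ge\frac{2n}{3n-1}APS$ such that either $t=0$, or there is a $2$-rule for $v$ and $t$ with a polynomial time division procedure.
\end{lemma}

\begin{proof}
For a threshold $t>0$, put $u(e)=\min\{1,\frac{2v(e)}{3t}\}$ and extend $u$ additively. Then $v(S)\ge t$ if and only if $u(S)\ge\frac23$. Call an item {\em heavy} if $u(e)>\frac13$, and {\em light} otherwise. For $s\in[\frac13,\frac12]$, define additive weights by
\[
w_s(e)=\min\{u(e),s\}+\big(u(e)-1+s\big)^+ .
\]
The difference $u(e)-w_s(e)$ lies between $0$ and $1-2s$. It equals $0$ if $u(e)\le s$, and in particular for light items. It equals $1-2s$ if $u(e)\ge1-s$. For a collection $\C$, let
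\[
\Psi_s(\C)=w_s(\items)-2sn-\sum_{C\in\C}\big(w_s(C)-2s\big)^+ .
\]
Call $\C$ admissible if each of its bundles has at most one heavy item, and $\Psi_s(\C)\ge-\frac13$ for all $s\in[\frac13,\frac12]$.

\paragraph{The threshold.} Say that a positive integer $\lambda$ {\em passes} if the empty collection is admissible for $t=\frac{2n}{3n-1}\lambda$. This can be checked in polynomial time, since $\Psi_s(\emptyset)$ is piecewise linear in $s$, with breakpoints among the numbers $u(e)$ and $1-u(e)$.

We claim that every positive integer $\lambda\le APS$ passes. Fix $s$, and price the items in proportion to $w_s$. By the definition of the APS, some bundle $S$ has $v(S)\ge\lambda$ and $w_s(S)\le w_s(\items)/n$. The first inequality gives $u(S)\ge1-\frac1{3n}$. If $S$ has two items with $u(e)>s$, then $w_s(S)\ge2s$. Otherwise $w_s(S)\ge u(S)-(1-2s)\ge2s-\frac1{3n}$. In both cases $w_s(\items)\ge2sn-\frac13$, proving the claim.

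By binary search, find an integer $0\le\lambda\le v(\items)$ such that $\lambda$ passes or equals $0$, and $\lambda+1$ fails or exceeds $v(\items)$. Then $\lambda\ge APS$. Set $t=\frac{2n}{3n-1}\lambda$, and assume from now on that $t>0$.

The empty collection is admissible, and deleting a bundle cannot decrease $\Psi_s$. A bundle of $v$-value less than $t$ has at most one heavy item, and has weight less than $\frac23\le2s$. Adding it does not change $\Psi_s$. This proves (R1).

\paragraph{The division procedure.} Let $\C$ be an admissible collection of $n-k$ bundles, and let $F$ be the set of remaining items. For every $s$,
\begin{equation}
\label{eq:free}
w_s(F)\ge2sk+\Psi_s(\C)\ge2sk-\tfrac13 .
\end{equation}
Let $h$ be the number of heavy items in $F$. If $h\ge2k$, return $k$ pairs of heavy items. They are short, so (R2) holds.

Otherwise, let $p=(h-k)^+$, and form $p$ pairs from the $2p$ least valuable heavy items of $F$. Open $k-p$ {\em bags}, and put each of the other heavy items of $F$ in a different bag. If $p>0$, every bag gets a heavy item. Let $x_j\in[0,1]$ be the initial $u$-value of bag $j$. Let $\theta$ be the maximum of $\frac12$ and the $u$-values of the paired items. If $\theta\ge\frac23$, then $x_j\ge\frac23$ for all $j$. In this case return the pairs and the bags, all of which are short.

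It remains to consider $\theta<\frac23$. Put $s_0=1-\theta\in(\frac13,\frac12]$. For every $s\in[s_0,\frac12]$,
\begin{equation}
\label{eq:bag}
\text{the initial $w_s$-weight of bag $j$ is } x_j-1+2s.
\end{equation}
Indeed, if $\theta>\frac12$ then $x_j\ge\theta\ge1-s$, and if $\theta=\frac12$ then $s=\frac12$ and $w_s=u$.

Each paired item has $w_{s_0}$-weight at most $s_0$. By~(\ref{eq:free}) and~(\ref{eq:bag}) for $s=s_0$, the light items of $F$ have total $u$-value at least
\[
2s_0k-\tfrac13-2s_0p-\sum_j(x_j-1+2s_0)=\sum_j(1-x_j)-\tfrac13 .
\]
Fill the bags one after the other with light items, stopping as soon as a bag has $u$-value at least $\frac23$. A finished bag has $u$-value at most~1, so bag $j$ uses light value at most $1-x_j$. Hence when the turn of bag $j$ comes, light value at least $\frac23-x_j$ is still available, and the bag can be finished. Return the pairs and the bags.

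\paragraph{The bags can be locked.} Let $\C'$ consist of $\C$ and all the finished bags. Every long returned bundle is a bag, so by (R1) it suffices to show that $\C'$ is admissible. Each of its bundles has at most one heavy item.

For $s\ge s_0$, (\ref{eq:bag}) shows that a finished bag $S$ has $w_s(S)=u(S)-1+2s\le2s$. Thus $\Psi_s(\C')=\Psi_s(\C)\ge-\frac13$.

For $s\le s_0$, let $F'$ be the set of items outside $\C'$. It consists of the $2p$ paired items and some light items. As $\C'$ has $n-p$ bundles,
\[
\Psi_s(\C')=\big(w_s(F')-2sp\big)+\sum_{C\in\C'}\min\{0,\,w_s(C)-2s\}.
\]
View this as a function of $s\in[\frac13,s_0]$. The weight of a light item is constant. A paired item has $u(e)\le\theta\le1-s$, so its weight is $\min\{u(e),s\}$, which has slope at most~1. Hence the first term is nonincreasing. The weight of any item has slope at most~2, and each $C\in\C'$ has at most one heavy item. Hence every term of the sum is nonincreasing as well. It follows that $\Psi_s(\C')\ge\Psi_{s_0}(\C')\ge-\frac13$, which proves (R2).
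\end{proof}

Theorem~\ref{thm:APS} follows from Lemma~\ref{lem:APSrule} and Lemma~\ref{lem:lock} with $c=2$.

For Corollary~\ref{cor:both}, we may assume that $\epsilon<1$, so that $c=\lceil 2/\epsilon\rceil\ge2$. By (R1), a $2$-rule is then also a $c$-rule. Give each agent the larger of her two thresholds from the proofs of Theorems~\ref{thm:main} and~\ref{thm:APS}, together with the corresponding rule. Lemma~\ref{lem:lock} produces the partial EFX allocation, and Lemma~\ref{lem:complete} turns it into the full EFL allocation.

\subsection{Hardness: proof of Theorem~\ref{thm:hard}}

We start from the reduction of three-dimensional matching to 4-partition in~\cite{GJ79}, with its actual and dummy items. On its own that reduction says little about the RMMS, because deleting an arbitrary bundle of low value may destroy all solutions. We add many identical items and a small perturbation of the values. As a result, every deletion either selects a triple of $E_1$ or can be repaired.

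\medskip
\begin{proof}
The decision problem is in $\Pi_2^p$, since $RMMS\ge t$ says that for every permitted deletion there is a suitable partition.

Take an instance of $\forall\exists$ three-dimensional matching, with $q$ vertices in each class and $h$ triples in total. We may assume that the triples of $E_1$ are pairwise disjoint, and that every vertex $z$ lies in $d_z\ge1$ triples. Otherwise the instance is clearly a no-instance. Number the vertices of each class from $1$ to $q$, and let
\[
B=10q,\qquad T=8B^4,\qquad N=hT+3h,\qquad n=h+N.
\]

\paragraph{The items.} Every item has an integer {\em size} $a(e)$ and an integer {\em bonus} $b(e)$, both extended additively to bundles. There are three kinds of items.
\begin{itemize}
\item If $z$ is vertex number $i$ of $V_g$, it has $d_z$ {\em vertex items}, one {\em actual} and $d_z-1$ {\em dummy}. A dummy item has size $B^4+iB^g$. The actual item has size $B^4+iB^g+o_g$, where $(o_1,o_2,o_3)=(1,1,-2)$. The bonus is $-4a(e)$ for a dummy item and $-4a(e)-1$ for an actual item.
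\item A triple $\tau$ with vertex numbers $(i_1,i_2,i_3)$ has {\em capacity} $\kappa_\tau=3B^4+i_1B+i_2B^2+i_3B^3$. It has one {\em triple item}, of size $T-\kappa_\tau$. The bonus is $4\kappa_\tau$ if $\tau\in E_1$, and $4\kappa_\tau+3$ if $\tau\in E_2$.
\item There are $NT$ {\em units}, each of size $1$ and bonus $0$.
\end{itemize}
There are $3h$ vertex items. Their total size is $\sum_\tau\kappa_\tau$, because $o_1+o_2+o_3=0$. Hence the items other than units have total size $hT$, and $a(\items)=nT$.

Let $K=3hT$, and set
\[
v=Ka+b,\qquad t=KT.
\]
All values are positive integers, and the values, $m$ and $n$ are polynomially bounded. As $\kappa_\tau<T/2$, every bundle has $|b(S)|\le2hT+3h<K$. Consequently,
\begin{equation}
\label{eq:lex}
v(S)\ge t\quad\Longleftrightarrow\quad a(S)>T,\ \text{ or }\ a(S)=T\text{ and }b(S)\ge0 .
\end{equation}

We record three facts.
\begin{description}
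\item[(F1)] A set of vertex items of size exactly $\kappa_\tau$ has one item for each vertex of $\tau$ and no others. These three items are all actual or all dummy.

Indeed, two vertex items are too small and four are too large, so there are three. Compare the coefficients of $1,B,B^2,B^3$ in their total size and in $\kappa_\tau$. Each difference has absolute value less than $B$, so all differences vanish. As $i_1,i_2,i_3\ge1$, every class occurs, and hence occurs once and with the correct number. No nonempty proper subset of the three offsets $o_g$ sums to zero.

\item[(F2)] A bundle of size at most $T$ has at most one triple item, since triple items have size more than $T/2$.

\item[(F3)] Suppose that a bundle $S$ of size at most $T$ contains the triple item of $\tau$. Then $b(S)<0$ if and only if $\tau\in E_1$ and $S$ consists of this item and the three actual items of $\tau$. We call this bundle the {\em selector} of $\tau$. It has size $T$.

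Indeed, the set $W$ of vertex items of $S$ has $a(W)\le\kappa_\tau$, and so $|W|\le3$. The bonus of $S$ is $4(\kappa_\tau-a(W))$, minus the number of actual items in $W$, plus $3$ if $\tau\in E_2$. It is negative exactly when $\tau\in E_1$, $a(W)=\kappa_\tau$, and $W$ has an actual item. Now apply (F1).
\end{description}

\paragraph{If $RMMS\ge t$, we have a yes-instance.} Let $S_1\subseteq E_1$ and $k=|S_1|<n$. Delete the selectors of the triples in $S_1$. They are disjoint and have value less than $t$. So the remaining items can be partitioned into $n-k$ parts of value at least $t$. Their total size is $(n-k)T$, and by~(\ref{eq:lex}) every part has size exactly $T$ and nonnegative bonus.

Vertex items have negative bonus, so every remaining vertex item shares a part with a triple item. By (F2) that triple item is unique. The vertex items in the part of $\tau$ have size at most $\kappa_\tau$. The total size of the remaining vertex items equals the total capacity of the remaining triples, so equality holds for every $\tau\notin S_1$. By (F1), each such $\tau$ is accompanied by its three actual items or by three dummy items. Let $S_2$ be the set of triples of the first type. By (F3), $S_2\subseteq E_2$. Every actual item is used exactly once, so $S_1\cup S_2$ is a perfect matching.

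\paragraph{In a yes-instance, $RMMS\ge t$.} Delete any $k<n$ disjoint bundles of value less than $t$. By~(\ref{eq:lex}), each has size at most $T$, and one of size exactly $T$ has negative bonus.

Suppose first that $k>N$. A bundle with negative bonus contains a vertex item. So all but at most $3h$ deleted bundles have size at most $T-1$. The number of remaining units is thus at least
\[
(n-k)T+(k-3h)-hT\ge(n-k)T,
\]
and the units alone provide $n-k$ bundles of value $t$.

Suppose now that $k\le N$, so that $n-k\ge h$. Let $S_1\subseteq E_1$ be the set of triples whose selectors are among the deleted bundles. Let $x$ be the number of other triple items that were deleted. By (F2) and (F3), these lie in $x$ different deleted bundles, each of size at most $T-1$. Hence the remaining items have total size at least $(n-k)T+x$.

Choose $S_2\subseteq E_2$ such that $S_1\cup S_2$ is a perfect matching. For each triple $\tau\notin S_1$, form a bag from its triple item and one item for each of its vertices. Use actual items if $\tau\in S_2$, and dummy items otherwise. Every vertex $z$ lies in exactly $d_z-1$ triples outside the matching. So the bags can be chosen disjoint, and together with the selectors of $S_1$ they contain all items other than units. Each bag has size $T$.

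Remove the deleted items from the bags, and add empty bags until there are $n-k$ bags. Exactly $x$ bags have lost their triple item. Add units to bring these to size $T+1$, and all other bags to size $T$. There are enough units, since the remaining size is at least $(n-k)T+x$.

A bag of size $T$ either consists of units, or contains a triple item and is not a selector. By (F3) its bonus is nonnegative. By~(\ref{eq:lex}), all bags have value at least $t$. In both cases, leftover items can be added to any bundle. Thus $t$ is residual self-feasible, and part~1 follows from Lemma~\ref{lem:3DM}.

\paragraph{Parts 2 and 3.} Take $E_1=\emptyset$, and give all $n$ agents the valuation $v$. If there is a perfect matching then $RMMS\ge t$, so an RMMS-allocation consists of $n$ disjoint bundles of value at least $t$. If there is none, the argument above with $S_1=\emptyset$ shows that no such bundles exist. So by inspecting the output of an allocation algorithm we can decide three-dimensional matching. This proves part~2.

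As values are integers, the same inspection works for a $(1-\epsilon)$-RMMS allocation with $\epsilon=\frac1{2t}$. Since $t$ is polynomially bounded, part~3 follows.
\end{proof}

\section{Discussion}

For additive valuations, the obstacle to computing partial allocations that are both RMMS and EFX lies in the share. The exact RMMS is hard to attain even with no constraint on envy, and once any fixed fraction of it is given up, exact EFX can be had in polynomial time.

Our algorithms do not bound the number of unallocated items, and an agent may envy the set of these items. In this respect they guarantee less than the pseudo polynomial algorithm of~\cite{CKMS21}. Allocating the remaining items by Lemma~\ref{lem:complete} preserves the shares, but ensures only EFL.

We end with three questions.

\begin{enumerate}
\item For general monotone valuations, can a partial allocation that is EFX and exactly RMMS be found with polynomial communication? A negative answer would apply to all query models in which queries are addressed to single agents and answers have polynomial length.
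\item Can the running time in Theorem~\ref{thm:main} be improved to $f(\epsilon)$ times a fixed polynomial? In Lemma~\ref{lem:lock}, the exponent depends on $c$ only through the switches to subsets of short offers.
\item For additive valuations, can one also ensure in polynomial time that no agent envies the unallocated items?
\end{enumerate}

\end{document}
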